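\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\begin{document}

\title{A Short Proof of Optimal Channel Capture for up to Six Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $n$ indistinguishable users who know $n$, run independent copies of one algorithm on a slotted channel, and learn the exact number of transmitters after every slot. Neely conjectured that a recursive splitting algorithm minimizes the expected time to the first success, and proved this for $n\in\{1,2,3,4,6\}$. A short proof of that theorem is given. It applies a single lemma twice, and the inequality behind the lemma is the algorithm's own recursion written in homogeneous form. No limits of near-optimal algorithms and no auxiliary optimization problems are needed. One further elementary inequality settles the case $n=5$, which Neely left open. The conjecture is not resolved for $n\geq 7$.
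\end{abstract}

\section{Introduction}

This paper studies how quickly a group of identical users can get one packet through a shared channel. In the formulation of Neely \cite{neely}, the users know their number $n$ and are told how many of them transmitted on each slot. Neely's algorithm uses a collision to divide the users into two groups, silences one group, and continues with the other. His main theorem \cite[Theorem 2]{neely} states that no algorithm has a smaller expected capture time when $n\in\{1,2,3,4,6\}$. The difficulty is that a competing algorithm may keep both groups active.

The proof in \cite{neely} handles this by packing the users into two or three identical virtual devices, each able to send several packets at once. It derives separate lower bounds for two devices and for three devices, in addition to the bounds for actual users. Each derivation starts from an $\epsilon$-optimal algorithm, keeps a denominator away from zero, and takes $\epsilon\rightarrow 0$. The bound for three devices also requires a constrained minimization in two variables.

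The current paper keeps Neely's virtual devices but removes the need to analyze them separately. The reason is the following. If some device sends two or more packets on a slot, then capture takes at least two slots, counting that one. The splitting algorithm for two or three users needs at most two slots on average, so such outcomes cannot improve on it. On all other outcomes the devices act like ordinary users, and the required inequality is the definition of the algorithm's capture time. One lemma therefore covers devices and users alike. It is proven by summing over slots until the symmetry first breaks, which also removes the $\epsilon$ arguments.

The same summation, with one additional polynomial inequality, proves optimality for $n=5$. We are not aware of an earlier proof of that case. It is treated after the proof of Neely's theorem, which does not depend on it.

\subsection{Distributed MAC and symmetry breaking}

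The closest work is \cite{neely}. The model, the algorithm, the virtual devices, and the step of charging at least two slots to a failed attempt are all taken from there. Random splitting of colliding users goes back to the tree algorithms of \cite{capetanakis}\cite{tsybakov}. The work \cite{wang} finds optimal protocols for two users who learn only whether their own transmissions succeed. The work \cite{zhang} treats anonymous users on general noisy channels and obtains converses by comparison with conditionally i.i.d. users. Unlike the current paper, it measures error probability after a fixed number of slots.

Two standard ideas are also used, and both are proven below in the form needed. Lemma \ref{lem:product} is the rectangle property of communication protocols \cite{kushilevitz}. Summing a one-slot inequality up to a stopping time is the usual verification method of dynamic programming \cite{bertsekas}.

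\subsection{Outline}

Section \ref{section:model} gives the model and the algorithm. Section \ref{section:converse} contains the complete converse for $n\in\{1,2,3,4,6\}$. Section \ref{section:five} treats five users. Section \ref{section:game} recovers the other theorem of \cite{neely}, on a 2-player game.

\section{Multi-user MAC} \label{section:model}

There are $n$ users with i.i.d. seeds $U_1,\ldots,U_n$, uniform on $[0,1)$. On slot $t\in\{1,2,\ldots\}$, user $j$ transmits if $X_j[t]=1$ and is silent if $X_j[t]=0$. All users then observe $F[t]=\sum_j X_j[t]$. An algorithm gives each decision as a measurable function of the user's seed, its own past decisions, and the past feedback. All users apply the same functions. Past decisions can be substituted recursively, so every algorithm has the form
\begin{equation} \label{eq:alg}
X_j[t]=g_t(U_j,F[1],\ldots,F[t-1]).
\end{equation}
Slot $t$ is a \emph{success} if $F[t]=1$. Let $Z$ be the time of the first success ($Z=\infty$ if there is none), and let $z_n^*$ be the infimum of $\expect{Z}$ over all algorithms.

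\subsection{The splitting algorithm}

Following \cite{neely}, set $z_1=1$ and for $n\geq 2$ define
\begin{equation} \label{eq:zn}
z_n=\min_{0<p<1}\frac{1+\sum_{i=2}^{n-1}m_{n,i}\binom{n}{i}p^i(1-p)^{n-i}}{1-p^n-(1-p)^n},
\qquad m_{n,i}=\min\{z_i,z_{n-i}\}.
\end{equation}
The ratio is continuous and diverges at both endpoints, so it has a minimizer $p_n$. Set $p_1=1$.

The algorithm has the $n$ users transmit independently with probability $p_n$ on each slot. It stops at a success and repeats if the feedback is otherwise $0$ or $n$. Feedback $i\in\{2,\ldots,n-1\}$ divides the users into $i$ transmitters and $n-i$ others. If $z_i\leq z_{n-i}$ the transmitters then run the $i$-user algorithm. If not, the others run the $(n-i)$-user algorithm. The unused group stays silent.

For $n\geq 2$, the first slot with $0<F[t]<n$ is geometric with mean $1/(1-p_n^n-(1-p_n)^n)$. By induction, the expected time after that slot is $0$ if its feedback is $1$, and $m_{n,i}$ if its feedback is $i\geq 2$. Averaging over $i$ gives $\expect{Z}=z_n$. Thus $z_n^*\leq z_n$.

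\subsection{Two consequences of the recursion}

Taking $p=1/2$ in \eqref{eq:zn}, and using $m_{3,2}\leq z_1=1$, gives
\begin{equation} \label{eq:two}
z_2\leq 2,\qquad z_3\leq 11/6<2.
\end{equation}
Also, for $n\geq 2$ and all $a,b\geq 0$,
\begin{equation} \label{eq:hom}
(a+b)^n+\sum_{i=2}^{n-1}m_{n,i}\binom{n}{i}b^ia^{n-i}\geq z_n\left[(a+b)^n-a^n-b^n\right].
\end{equation}
If $ab=0$ the right side is zero. If $ab>0$, take $p=b/(a+b)$ in \eqref{eq:zn} and clear denominators.

\section{Converse} \label{section:converse}

\begin{thm}[Neely \cite{neely}] \label{thm:main}
If $n\in\{1,2,3,4,6\}$ then $z_n^*=z_n$.
\end{thm}

The case $n=1$ holds because $Z\geq 1$. The following subsections show that every algorithm has $\expect{Z}\geq z_n$ in the other cases.

\subsection{Preliminaries}

A \emph{$d$-device system}, where $d\geq 2$, is defined by \eqref{eq:alg} for $j\in\{1,\ldots,d\}$ with two relaxations. The i.i.d. seeds may have any distribution on any measurable space, and the \emph{load} $X_j[t]$ may be any nonnegative integer. The definitions of $F[t]$ and $Z$ are unchanged. In particular, $n$ actual users form an $n$-device system.

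A \emph{history} of length $t$ is an event of positive probability obtained by specifying the load of every device on each of the first $t$ slots. Histories are used only in the analysis. The devices need not know which one occurred.

\begin{lem} \label{lem:product}
Given a history, the seeds are independent, and devices with the same sequence of loads have the same seed distribution.
\end{lem}

\begin{IEEEproof}
Let $x_j[s]$ be the specified loads and let $f[s]=\sum_j x_j[s]$. By induction on $t$, the history equals
\[
\bigcap_{j=1}^d\big\{g_s(U_j,f[1],\ldots,f[s-1])=x_j[s]\ \text{ for all } s\leq t\big\}.
\]
This restricts each of the i.i.d. seeds separately, and equal load sequences give the same restriction.
\end{IEEEproof}

\subsection{The first untied slot}

Call a slot \emph{tied} if its loads are all $0$ or all $1$. Let $\tau$ be the first slot that is not tied. A tied slot is never a success, so $\tau\leq Z$.

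\begin{lem} \label{lem:main}
Consider a $d$-device system. Suppose that for every $t$, every history $K$ of length $t$ with $\tau=t$ and $F[t]\neq 1$ satisfies
\begin{equation} \label{eq:hyp}
\expect{Z-t\mid K}\geq
\begin{cases}
m_{d,i} & \text{if all loads on slot $t$ are at most $1$ and $F[t]=i$,}\\
z_d-1 & \text{if some load on slot $t$ exceeds $1$.}
\end{cases}
\end{equation}
(In the first case $2\leq i\leq d-1$.) Then $\expect{Z}\geq z_d$.
\end{lem}

\begin{IEEEproof}
We may assume $\expect{Z}<\infty$, so that $\tau$ is finite with probability 1. Fix $t\geq 1$ and a history $H$ of $t-1$ tied slots. By Lemma \ref{lem:product}, the loads on slot $t$ are i.i.d. given $H$. Let $a$ and $b$ be the conditional probabilities of load $0$ and load $1$. Then $w=(a+b)^d$ is the conditional probability that no load exceeds $1$, and $P[\tau=t\mid H]=1-a^d-b^d$. We have
\begin{align}
1+\expect{(Z-t)1_{\{\tau=t\}}\mid H}
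&\overset{(a)}{\geq} 1+\sum_{i=2}^{d-1}m_{d,i}\binom{d}{i}b^ia^{d-i}+(z_d-1)(1-w)\nonumber\\
&= w+\sum_{i=2}^{d-1}m_{d,i}\binom{d}{i}b^ia^{d-i}+z_d(1-w)\nonumber\\
&\overset{(b)}{\geq} z_d(w-a^d-b^d)+z_d(1-w)=z_dP[\tau=t\mid H], \label{eq:step}
\end{align}
where (a) uses \eqref{eq:hyp} and (b) uses \eqref{eq:hom}.

These histories $H$ partition $\{\tau\geq t\}$ up to a null set. Multiplying \eqref{eq:step} by $P[H]$ and summing over $H$ and $t$ gives
\begin{equation} \label{eq:sum}
\expect{Z}=\expect{\tau}+\expect{Z-\tau}
=\sum_{t=1}^{\infty}\Big(P[\tau\geq t]+\expect{(Z-t)1_{\{\tau=t\}}}\Big)
\geq z_d\sum_{t=1}^{\infty}P[\tau=t]=z_d.
\end{equation}
\end{IEEEproof}

\subsection{Cases $n=2$ and $n=3$}

Let $d\in\{2,3\}$. The left side of \eqref{eq:hyp} is at least $1$, because $K$ contains no success. The right side is at most $1$, because $m_{3,2}\leq z_1=1$ and $z_d\leq 2$ by \eqref{eq:two}. Lemma \ref{lem:main} therefore gives
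\begin{equation} \label{eq:devices}
\expect{Z}\geq z_d\quad\text{for every $d$-device system with } d\in\{2,3\}.
\end{equation}
This includes the cases of two and three actual users.

\subsection{Cases $n=4$ and $n=6$}

We check \eqref{eq:hyp} for the $n$ actual users, whose loads never exceed $1$. Fix a history $K$ of length $t$ with $\tau=t$ and $F[t]=i\in\{2,\ldots,n-1\}$. Let $d=\min\{i,n-i\}$. Since $m_{n,i}\leq z_d$, it is enough to show $\expect{Z-t\mid K}\geq z_d$. If $d=1$ this holds because $Z\geq t+1$ on $K$.

Otherwise the transmitters and the silent users of slot $t$ form groups of sizes $(2,2)$, $(2,4)$, $(4,2)$ or $(3,3)$. So $d\in\{2,3\}$ and $d$ divides both sizes. As in \cite{neely}, deal the users into $d$ virtual devices, each with $i/d$ transmitters and $(n-i)/d$ silent users. The seed of a device is the vector of its members' seeds, with transmitters listed first. Its load is the number of its members who transmit.

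Users in the same group have the same load sequence in $K$. By Lemma \ref{lem:product}, the device seeds are thus i.i.d. given $K$. The feedback up to slot $t$ is fixed by $K$, so on each later slot all devices apply the same function to their own seed and the feedback received after slot $t$. Hence, given $K$, slots $t+1,t+2,\ldots$ form a $d$-device system with capture time $Z-t$, and \eqref{eq:devices} gives $\expect{Z-t\mid K}\geq z_d$.

Lemma \ref{lem:main} now yields $\expect{Z}\geq z_n$. This completes the proof of Theorem \ref{thm:main}.

\section{Five users} \label{section:five}

\begin{thm} \label{thm:five}
In the model of Section \ref{section:model}, $z_5^*=z_5$.
\end{thm}

Groups of sizes 2 and 3 cannot be dealt into two or more identical devices. We use the following inequality instead. Let $c=z_3-1$, let $a,b,u,v\geq 0$ satisfy $a+b=u+v=1$, and define
\[
R=(u^2+v^2)(a^3+b^3),\qquad S=2uva^3+3u^2a^2b.
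\]
Then
\begin{equation} \label{eq:five}
1-S\geq c(1-R).
\end{equation}
The next subsection derives the theorem from \eqref{eq:five}, and the one after it proves \eqref{eq:five}.

\subsection{Case $n=5$}

We again check \eqref{eq:hyp}. Let $K$ be a history that ends with the first untied slot, and let $i\in\{2,3,4\}$ be the feedback on that slot. The case $i=4$ holds because $m_{5,4}\leq 1$. Otherwise $K$ divides the users into a pair and a triple, and $m_{5,i}\leq z_3$. Condition on $K$ and restart the clock after it, so that $Z$ denotes the remaining time. It suffices to show $\expect{Z}\geq z_3$, and we may assume $\expect{Z}<\infty$.

Let $\sigma$ be the first slot on which two members of the same group act differently. Before $\sigma$ the feedback lies in $\{0,2,3,5\}$, so $\sigma\leq Z$. Fix a history $H$ that extends $K$ by $t-1$ slots and has $\sigma\geq t$. By Lemma \ref{lem:product}, the decisions on slot $t$ are independent given $H$, with a common transmission probability $v$ in the pair and a common transmission probability $b$ in the triple. Given $H$, the event $\sigma=t$ has probability $1-R$. It contains the event of a success on slot $t$, which has probability $S$. A failure costs at least one more slot, so \eqref{eq:five} gives
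\[
1+\expect{(Z-t)1_{\{\sigma=t\}}\mid H}\geq 1+(1-R-S)\geq (1+c)(1-R)=z_3P[\sigma=t\mid H].
\]
This is \eqref{eq:step} with $\sigma$ in place of $\tau$. The summation \eqref{eq:sum} gives $\expect{Z}\geq z_3$. Thus \eqref{eq:hyp} holds, and Lemma \ref{lem:main} proves Theorem \ref{thm:five}.

\subsection{Proving \eqref{eq:five}}

Using $(u+v)^2=1$ and $a^3+b^3=1-3ab$, we can write
\begin{equation} \label{eq:form}
1-S-c(1-R)=Au^2+2Buv+Cv^2,
\end{equation}
where
\[
A=1-3a^2b-3cab,\qquad B=1-c-a^3,\qquad C=1-3cab.
\]
Since $m_{3,2}=1$, formula \eqref{eq:zn} with $n=3$ and $p=1-x$ reads
\begin{equation} \label{eq:c}
c=\min_{0<x<1}\left\{\frac{1}{3x(1-x)}-x\right\}.
\end{equation}
It follows that $C\geq A\geq 0$ (if $ab=0$ then $A=C=1$). Taking $x=3/5$ gives $c\leq 71/90$. For $x=\frac12+r$, the expression in \eqref{eq:c} is at least $\frac43(1+4r^2)-\frac12-r\geq\frac56-\frac{3}{64}$. Hence
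\[
0.78\leq c\leq 0.79.
\]

Set $a_0=0.59$, so that $a_0^3<0.21\leq 1-c$. If $a\leq a_0$ then $B\geq 0$ and \eqref{eq:form} is nonnegative. Otherwise let $\delta=a-a_0>0$. We bound the three coefficients.
\begin{itemize}
\item As a polynomial in $a$, we have $A(a)=1-3ca-3(1-c)a^2+3a^3$. We know $A(a_0)\geq 0$. Also $A'(a_0)=0.54c-0.4071>0$, and $A''(a)=18a-6(1-c)\geq 9$ on $[a_0,1]$. Thus $A\geq\frac92\delta^2$.

\item The convex function $a^2+a_0a+a_0^2-2a$ is negative at both $a=a_0$ and $a=1$. Thus
$B\geq a_0^3-a^3=-\delta(a^2+a_0a+a_0^2)\geq-2a\delta$.

\item Since $c\leq 0.8$, we have $C\geq 1-2.4a(1-a)=(1-1.2a)^2+0.96a^2\geq\frac89a^2$.
\end{itemize}
Therefore \eqref{eq:form} is at least
\[
\tfrac92\delta^2u^2-4a\delta uv+\tfrac89a^2v^2=\tfrac12\left(3\delta u-\tfrac43av\right)^2\geq 0,
\]
which proves \eqref{eq:five}.

\section{The 2-player MAC game} \label{section:game}

In the game of \cite{neely}, two users play for $T$ slots, and each earns a point whenever it transmits alone. Suppose they run independent copies of one algorithm. Each can recover the other's past decisions from the feedback, so this is the model \eqref{eq:alg} with $n=2$.

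\begin{thm}[Neely \cite{neely}]
For each positive integer $T$, the largest expected score of an algorithm against an independent copy of itself is $(T-1)/2+2^{-(T+1)}$.
\end{thm}

\begin{IEEEproof}
For two users $Z=\tau$. By Lemma \ref{lem:product}, after any history of tied slots the next slot is tied with probability $p^2+(1-p)^2\geq 1/2$ for some $p\in[0,1]$. Hence $P[Z\leq t]\leq 1-2^{-t}$. Slot $t$ yields at most one point, and only if $Z\leq t$. The expected total score is therefore at most
\[
\sum_{t=1}^T(1-2^{-t})=T-1+2^{-T}.
\]
By symmetry each user expects half of the total. Equality holds if the users toss fair coins until the first success and take turns afterwards, as the algorithms 3-State and 4-State of \cite{neely} do against themselves.
\end{IEEEproof}

\section{Conclusion}

With a known number $n$ of indistinguishable users and exact feedback on the number of transmitters, Neely's splitting algorithm minimizes the expected capture time for every $n\leq 6$. The cases $n\in\{2,3,4,6\}$ follow from Lemma \ref{lem:main}, applied once to virtual devices and once to actual users. The case $n=5$ needs one more inequality. For larger $n$, Lemma \ref{lem:main} shows that it would suffice to prove that two groups of sizes $i$ and $n-i$ need at least $\min\{z_i,z_{n-i}\}$ further slots on average. This paper does not establish those bounds for all splits of any $n\geq 7$, and leaves those cases open.

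\end{document}
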